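# COMMON CORRELATED EFFECTS WITH GROUP-SPECIFIC FACTORS: OPTIMAL RATES AND MINIMAL GROUP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study fixed-$T$ panels made up of $G$ groups of $n$ units, where each group has its own unobserved factors and the slope is common. The regressors need not have a factor structure and the errors may be arbitrarily serially correlated. With at most $p$ factors per group and $n\ge 2p+2$, the minimax rate for the slope is $n^{-1/2}G^{-1/(4q+2)}$. Here $q$ is the number of factors that may be too weak to appear in the cross-sectional moments. One estimator attains this rate for every $n$, $G$ and $q$. With no condition on factor strength, uniformly consistent estimation is possible if and only if $n\ge 2p+1$. The picture changes under the restriction of Brown, Schmidt, and Wooldridge (2021) that cross-sectional means span the factors. If the means have rank $r$ and are not weak, a closed-form estimator is $\sqrt{nG}$-asymptotically normal with as few as $2r+1$ units per group. That number is also sharp.

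## 1. Introduction

The common correlated effects (CCE) method of Pesaran (2006) removes unobserved factors from a panel regression by projecting out cross-sectional averages. Westerlund, Petrova, and Norkute (2019) justified the pooled version (CCEP) for a fixed number of periods, $T$. Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW] adapted it to microeconometric data. They drop the factor model for the regressors and assume instead that the factors lie in the span of population cross-sectional moments. They also show that the sampling error in those moments matters to first order.

These papers assume that all $N$ units respond to the same few factors. In micro data the important common shocks are often local. Households are exposed to the weather in their own village, and students to events in their own school. A survey may cover hundreds of villages, with ten households in each and five waves. The factors then cannot be estimated consistently, and neither can the loadings. This paper asks how well the slope can be estimated in that setting, and how much the BSW restriction helps.

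The main result (Theorems 1–3) is that with $G$ groups of $n$ units, and $N=nG$, the minimax rate is

$$n^{-1/2}G^{-1/(4q+2)}=N^{-1/2}G^{q/(2q+1)}. \tag{1.1}$$

The integer $q$ counts the factors that may be weak, both in the proxies and in their covariance with the regressors. Pooling groups always helps, but with $n$ fixed one such factor slows the rate from $G^{-1/2}$ to $G^{-1/6}$, and two slow it to $G^{-1/10}$. The lower bound holds even if the errors are known to be independent standard normal. The upper bound allows arbitrary serial correlation and heteroskedasticity, and the estimator does not use $q$.

We then show that the BSW restriction, with proxies that are not weak, removes this loss whatever the loadings are. A linear estimator gives standard $\sqrt N$ inference for every division of the sample into groups of at least $2r+1$ units, where $r$ is the rank of the proxies (Theorem 4). With one group it is asymptotically equivalent to the BSW estimator. With $2r$ units per group the slope need not be identified (Theorem 5).

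For a single group, weak factors are known not to affect the rate. Higgins (2021) obtains $N^{-1/2}$ for fixed $T$, in the model of Ahn, Lee, and Schmidt (2013). Zhu (2019) and Armstrong, Weidner, and Zeleneev (2022) obtain the parametric rate when $N$ and $T$ are comparable. Equation (1.1) contains the fixed-$T$ rate as the case $G=1$ and shows that the conclusion fails once $G$ grows. Kapetanios, Serlenga, and Shin (2021) allow hierarchical factors, but in panels that are large in every dimension. Kaddoura (2026) holds the number of units fixed and lets $T$ grow. He shows that CCE is then inconsistent and repairs it by instrumenting one set of units with another.

Several of our tools come from elsewhere. Vanishing minors are classical in factor analysis (Drton, Sturmfels, and Sullivant, 2007), and Jochmans (2017) uses $2\times2$ determinants to remove two-way effects. Our moment conditions are free of the incidental parameters in the sense of Bonhomme (2012) and Bonhomme, Jochmans, and Weidner (2026). Dereziński and Mahoney (2019) use determinants to remove the bias of a matrix inverse. The exponent in (1.1) has the form found for finite mixtures by Heinrich and Kahn (2018), and we bound the distance between moment-matched mixtures as Wu and Yang (2020) do. Our group-size thresholds resemble those of Vandermeulen and Scott (2019). Those mixture results do not apply here, because we put no limit on the number of group types.

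Section 2 gives the model and Section 3 the estimator. Sections 4 and 5 prove the upper and lower bounds. Sections 6 and 7 treat strong proxies. Section 8 discusses implementation and Section 9 concludes.

## 2. The Model with Group-Specific Factors

For unit $i=1,\dots,n_g$ in group $g=1,\dots,G$,

$$\mathbf y_{gi}=\mathbf X_{gi}\boldsymbol\beta+\mathbf F_g\boldsymbol\gamma_{gi}+\mathbf e_{gi}, \tag{2.1}$$

where $\mathbf y_{gi}$ is $T\times1$ and $\mathbf X_{gi}$ is $T\times k$. The factors $\mathbf F_g$ are unobserved and unrelated across groups. The loadings $\boldsymbol\gamma_{gi}$ may depend on $\mathbf X_{gi}$ in any way. The slope lies in a known closed ball $\Theta$, centered at zero, of radius at least one.

Let $\mathbf W_{gi}$ be a $T\times m$ matrix of observed variables. Its mean in group $g$, $\boldsymbol\Psi_g=E_g(\mathbf W)$, is the matrix of proxies. The leading choices are $\mathbf W=\mathbf X$ and $\mathbf W=(\mathbf X,\mathbf y)$, and we allow $m=0$.

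Write $N=\sum_g n_g$ and let $s_j(\cdot)$ be the $j$th largest singular value. Let $\phi_j(\mathbf A)$ be the $j$th elementary symmetric function of the eigenvalues of $\mathbf A$. The dimensions $T,k,m$ and the integer $p\geq1$ below are fixed. The positive constants $c$ and $C$ depend only on these, on $\Theta$, and on the constants in the assumptions.

**Assumption 1 (Sampling):** All units are independent, and those in group $g$ have a common distribution $P_g$. For each $j$, $E_g\|(\mathbf y,\mathbf X,\mathbf W)\|^j\le C_j$ for all $g$. □

The $P_g$ are nonrandom and may change with the sample size. If groups are drawn at random, we condition on them. Only finitely many of the moment bounds are used.

**Assumption 2 (Exogeneity):** $E_g(\mathbf e\mid\mathbf X)=\mathbf 0$. □

**Assumption 3 (Factor Restriction):** $\operatorname{rank}(\boldsymbol\Psi_g,\mathbf F_g)\le p$ for all $g$. □

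Assumption 3 covers three models. The first is that of BSW, $\mathbf F_g=\boldsymbol\Psi_g\boldsymbol\Lambda_g$, with $p=m$ and no rank condition on $\boldsymbol\Psi_g$. The second is Pesaran's, $\boldsymbol\Psi_g=\mathbf F_g\boldsymbol\Gamma_g$, with no rank condition on $\boldsymbol\Gamma_g$. The third, with $m=0$, is the unrestricted interactive effects model.

**Assumption 4 (Rank Condition):** $s_{2p+1}[E_g(\mathbf X\mathbf v\mathbf v'\mathbf X')]\ge c_0$ for all $g$ and all unit vectors $\mathbf v$. □

This is the usual non-collinearity condition, as in Higgins (2021), and it requires $T\ge2p+1$. Without proxies some such condition is needed. If the rank were at most $2p$, then $\mathbf X\mathbf v$ would be the difference of two $p$-factor terms.

To measure factor strength, let $\mathbf z_{gi}=\operatorname{vec}(\mathbf X_{gi})$ and define

$$\mathbf Z_{gi}(\mathbf b)=\big(\mathbf W_{gi},\ (\mathbf y_{gi}-\mathbf X_{gi}\mathbf b)\mathbf z_{gi}'\big),\qquad \mathbf H_g(\mathbf b)=E_g[\mathbf Z(\mathbf b)]. \tag{2.2}$$

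Thus $\mathbf H_g$ adds cross-sectional second moments to the proxies, a possibility raised by BSW. Under Assumptions 2 and 3, $\mathbf H_g(\boldsymbol\beta)$ has rank at most $p$. Let $\sigma_{g1}\ge\dots\ge\sigma_{gp}\ge0$ be its leading singular values. Until Section 6 we take $n_g=n$.

**Assumption 5 (At Most $q$ Weak Factors):** Either $q=p$, or $0\le q<p$ and at least $c_0G$ groups have $\sigma_{g,p-q}\ge c_0n^{-1/2}$. □

A factor therefore counts as strong once its effect on $\mathbf H_g(\boldsymbol\beta)$ is of the order of the sampling error within one group. Factors that are absent because $p$ is overstated count as weak. Let $\mathcal P_q$ be the set of all $(\boldsymbol\beta,P_1,\dots,P_G)$ that satisfy Assumptions 1–5.

CCEP with group averages is inconsistent when $n$ is fixed, even with a strong factor. Take $T=2$, $\mathbf X_{gi}=(\gamma_{gi},v_{gi})'$ and $\mathbf y_{gi}-\mathbf X_{gi}\beta=(\gamma_{gi},0)'$. Let $\gamma_{gi}$ and $v_{gi}$ be independent and uniform on $\{1,2\}$ and $\{-1,1\}$. Given the loadings and $\bar v_g$, the CCEP score of group $g$ has mean

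$$\bar v_g^2\sum_i(\gamma_{gi}-\bar\gamma_g)^2\big/(\bar\gamma_g^2+\bar v_g^2).$$

This has positive expectation for every $n\ge2$.

## 3. Estimation from Cross-Sectional Moments

Let $d=p+1$. By the Cauchy–Binet formula,

$$\Phi_g(\mathbf b)\equiv\phi_{d}[\mathbf H_g(\mathbf b)\mathbf H_g(\mathbf b)'] \tag{3.1}$$

is the sum of the squared $d\times d$ minors of $\mathbf H_g(\mathbf b)$. It is nonnegative and vanishes at $\boldsymbol\beta$. It is also a polynomial of degree $2d$ in population means, so $2d$ units are enough to estimate it without bias.

Let $\alpha$ be a set of $d$ rows and $\kappa=\{\kappa_1<\dots<\kappa_d\}$ a set of $d$ columns. Let $D_{\alpha\kappa}(\mathbf Z_1,\dots,\mathbf Z_d)$ be the determinant whose $j$th column is column $\kappa_j$ of $\mathbf Z_j$, restricted to the rows $\alpha$. Define $\hat\Phi_g(\mathbf b)$ as the average of

$$\sum_{\alpha,\kappa}D_{\alpha\kappa}[\mathbf Z_{gi_1}(\mathbf b),\dots,\mathbf Z_{gi_d}(\mathbf b)]\;D_{\alpha\kappa}[\mathbf Z_{gi_{d+1}}(\mathbf b),\dots,\mathbf Z_{gi_{2d}}(\mathbf b)] \tag{3.2}$$

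over ordered $2d$-tuples of distinct units. Expression (3.2) is linear in each unit's matrix, so $E\hat\Phi_g(\mathbf b)=\Phi_g(\mathbf b)$.

The groups must be put on a common scale. If $2p+2\le n<4p+4$, use all units in (3.2) and set $\omega_g=1$. If $n\ge4p+4$, let $\bar{\mathbf Z}_g(\mathbf b)$ be the average over the first $\lfloor n/2\rfloor$ units. Use only the remaining units in (3.2), and set

$$\omega_g^{-1}=\min_{\mathbf b\in\Theta}\prod_{j=1}^p\left\{s_j[\bar{\mathbf Z}_g(\mathbf b)]^2+n^{-1}\right\}. \tag{3.3}$$

The estimator is any measurable minimizer

$$\tilde{\boldsymbol\beta}\in\arg\min_{\mathbf b\in\Theta}\sum_{g=1}^G\omega_g\hat\Phi_g(\mathbf b). \tag{3.4}$$

The objective is a polynomial in $\mathbf b$. No factors or loadings are estimated.

## 4. The Rate of Convergence

### 4.1. Groups of at Least $2p+2$ Units

**THEOREM 1:** For every $\epsilon>0$ there is a $K$ such that, for all $n\ge2p+2$, $G\ge1$ and $0\le q\le p$,

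$$\sup_{\mathcal P_q}P\left(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|>Kn^{-1/2}G^{-1/(4q+2)}\right)\le\epsilon .$$

The proof uses three lemmas, on the population criterion, its estimation error, and the weights. Write

$$\rho_0=n^{-1/2},\qquad \Pi_g(\rho)=\prod_{j=1}^p(\sigma_{gj}^2+\rho^2),\qquad \mathbf C_g(\mathbf v)=\big(\mathbf 0,\ E_g(\mathbf X\mathbf v\mathbf z')\big),$$

so that $\mathbf H_g(\boldsymbol\beta+\mathbf v)=\mathbf H_g(\boldsymbol\beta)-\mathbf C_g(\mathbf v)$.

**LEMMA 1:** For $j\le p$, $s_j[\mathbf H_g(\boldsymbol\beta+\mathbf v)]^2\ge c(\sigma_{gj}^2+\|\mathbf v\|^2)$. Moreover, $\Phi_g(\boldsymbol\beta+\mathbf v)\ge c\|\mathbf v\|^2\Pi_g(\|\mathbf v\|)$.

**Proof:** We have $E_g(\mathbf X\mathbf v\mathbf z')(\mathbf v\otimes\mathbf I_T)=E_g(\mathbf X\mathbf v\mathbf v'\mathbf X')$, so Assumption 4 gives $s_{2p+1}[\mathbf C_g(\mathbf v)]\ge c_0\|\mathbf v\|$. Write $s_j$ for the singular values of $\mathbf H_g(\boldsymbol\beta+\mathbf v)$. Because $\mathbf H_g(\boldsymbol\beta)$ has rank at most $p$, Weyl's inequality gives $s_{p+1}\ge c_0\|\mathbf v\|$. For $j\le p$ it follows that $s_j\ge c_0\|\mathbf v\|$ and $\sigma_{gj}\le s_j+C\|\mathbf v\|\le Cs_j$. This proves the first claim. The second follows from $\Phi_g(\boldsymbol\beta+\mathbf v)\ge s_1^2\cdots s_{p+1}^2$. □

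**LEMMA 2:** Let $\Delta_g(\mathbf v)=\hat\Phi_g(\boldsymbol\beta+\mathbf v)-\Phi_g(\boldsymbol\beta+\mathbf v)$. If $\rho\ge\rho_0$ and $\|\mathbf v\|\le\rho$, then

$$[E\Delta_g(\mathbf v)^2]^{1/2}\le C(1+\rho)^{2d}\rho_0\,\rho\,\Pi_g(\rho).$$

**Proof:** Write $\mathbf Z_{gi}(\boldsymbol\beta+\mathbf v)=\mathbf H_g(\boldsymbol\beta)-\mathbf C_g(\mathbf v)+\mathbf R_i$. The $\mathbf R_i$ are independent with mean zero, and $E\|\mathbf R_i\|^2\le C(1+\rho)^2$. Expand (3.2) by choosing one of the three pieces in each of its $2d$ arguments. The terms with no $\mathbf R_i$ sum to $\Phi_g(\boldsymbol\beta+\mathbf v)$.

Consider a term with $j\ge1$ arguments equal to some $\mathbf R_i$. Suppose $\mathbf H_g(\boldsymbol\beta)$ appears $l$ times in the first determinant and $l'$ times in the second. The term vanishes unless $l,l'\le p$. Every $l\times l$ minor of $\mathbf H_g(\boldsymbol\beta)$ is at most $\sigma_{g1}\cdots\sigma_{gl}$ in absolute value. By Laplace expansion along these columns, the term has $L^2$ norm at most

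$$C(1+\rho)^j(\sigma_{g1}\cdots\sigma_{gl})(\sigma_{g1}\cdots\sigma_{gl'})\rho^{2d-l-l'-j}.$$

The term depends on only $j$ units and is linear in each of their $\mathbf R_i$. Its values at two tuples are therefore uncorrelated unless they involve the same $j$ units. Averaging over tuples multiplies the bound by at most $C\rho_0^j$. Finally, $\sigma_{g1}\cdots\sigma_{gl}\,\rho^{d-l}\le\rho\,\Pi_g(\rho)^{1/2}$, the same holds for $l'$, and $(\rho_0/\rho)^j\le\rho_0/\rho$. □

**LEMMA 3:** Let $w_g=\omega_g\Pi_g(\rho_0)$. Then $E(w_g^2)\le C$ and $E(w_g^{-1})\le C$.

**Proof:** If $n<4p+4$, then $c\le w_g\le C$. Otherwise let $\xi_g=\sqrt n\sup_{\mathbf b\in\Theta}\|\bar{\mathbf Z}_g(\mathbf b)-\mathbf H_g(\mathbf b)\|$. The difference is a centered sample mean that is affine in $\mathbf b$, so each moment of $\xi_g$ is bounded.

The function $(s^2+\rho_0^2)^{1/2}$ is 1-Lipschitz in $s$ and at least $\rho_0$. Hence replacing $\bar{\mathbf Z}_g$ by $\mathbf H_g$ changes each factor in (3.3) by a multiple between $(1+\xi_g)^{-2}$ and $(1+\xi_g)^2$. After the replacement, the minimum lies between $c\Pi_g(\rho_0)$ and $\Pi_g(\rho_0)$, by Lemma 1. Therefore $(1+\xi_g)^{-2p}\le w_g\le C(1+\xi_g)^{2p}$. □

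**Proof of Theorem 1:** Let $L(\rho)$ be the Lipschitz constant of $\sum_g\omega_g\Delta_g$ on the ball $\|\mathbf v\|\le\rho$. For a polynomial of degree at most $2d$, this constant is at most $C/\rho$ times the root mean square over the ball, by scaling and equivalence of norms. Given the weights, the $\Delta_g$ are independent with mean zero. So for $\rho\ge\rho_0$, Lemma 2 gives

$$E[L(\rho)\mid\omega_1,\dots,\omega_G]\le C(1+\rho)^{2d}\rho_0\Big[\sum_g\omega_g^2\Pi_g(\rho)^2\Big]^{1/2}. \tag{4.1}$$

Let $\delta=\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|$. By (3.4) and $\Phi_g(\boldsymbol\beta)=0$, we have $\sum_g\omega_g\Phi_g(\tilde{\boldsymbol\beta})\le\delta L(\rho)$ whenever $\delta\le\rho$. Lemma 1 then gives

$$c\,\delta\sum_g\omega_g\Pi_g(\delta)\le L(\rho)\quad\text{whenever }\delta\le\rho. \tag{4.2}$$

We first show that $\delta$ is at most of order $\rho_0$. Let $\rho=2^j\rho_0$ with $j\ge1$, and consider the event $\rho/2<\delta\le\rho$. It is empty unless $\rho\le2\operatorname{diam}\Theta$. On this event $\Pi_g(\delta)\ge4^{-p}\Pi_g(\rho)$, so $L(\rho)\ge c\rho\sum_g\omega_g\Pi_g(\rho)$. By (4.1) and Markov's inequality, the event has probability at most $C2^{-j}$. Summing over $j$ yields a constant $K_0\ge1$ with $P(\delta>K_0\rho_0)\le\epsilon/2$.

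Now suppose $\delta\le K_0\rho_0$, and let constants depend on $K_0$. Let $\mathcal G$ be the set of groups in Assumption 5, or all groups if $q=p$. For $g\in\mathcal G$, the ratio $(\sigma_{gj}^2+\delta^2)/(\sigma_{gj}^2+\rho_0^2)$ is at least $c$ when $j\le p-q$. For the other $q$ indices it is at least $c(\delta/\rho_0)^2$. Hence (4.2) implies

$$(\delta/\rho_0)^{2q+1}\le C\,\frac{L(K_0\rho_0)}{\rho_0}\Big(\sum_{g\in\mathcal G}w_g\Big)^{-1}. \tag{4.3}$$

Since $\Pi_g(K_0\rho_0)\le K_0^{2p}\Pi_g(\rho_0)$, (4.1) and Lemma 3 give $E[L(K_0\rho_0)/\rho_0]\le C\sqrt G$. Also $(\sum_{\mathcal G}w_g)^{-1}\le|\mathcal G|^{-2}\sum_{\mathcal G}w_g^{-1}$, which has mean at most $C/G$. Apply Markov's inequality to each of these two quantities. Outside an event of probability $\epsilon/2$, the right side of (4.3) is at most a constant times $G^{-1/2}$. □

### 4.2. Groups of $2p+1$ Units

With one unit fewer, (3.2) is not available. A different estimator still attains the rate for $q=p$. Let $\boldsymbol\Xi_g(\mathbf v)$ and $\mathbf U_g(\mathbf b)$ be the $T\times(2p+1)$ matrices with columns $\mathbf X_{gi}\mathbf v$ and $\mathbf y_{gi}-\mathbf X_{gi}\mathbf b$. Define

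$$f_{\mathbf b,\mathbf v}(s)=G^{-1}\sum_g\det[\boldsymbol\Xi_g(\mathbf v)'\mathbf U_g(\mathbf b+s\mathbf v)],\qquad J(\mathbf b)=\sup_{\|\mathbf v\|=1}\ \max_{0\le j\le p}|f^{(j)}_{\mathbf b,\mathbf v}(0)|,$$

and let $\check{\boldsymbol\beta}$ minimize $J$ over $\Theta$.

**THEOREM 2:** If $n=2p+1$, then $\check{\boldsymbol\beta}-\boldsymbol\beta=O_p(G^{-1/(4p+2)})$ uniformly over $\mathcal P_p$.

**Proof:** Given the regressors, the columns of $\mathbf U_g(\boldsymbol\beta)$ are independent, and their means lie in a space of dimension at most $p$. For $j\le p$, the coefficient of $s^j$ in $f_{\boldsymbol\beta,\mathbf v}$ is a sum of determinants with at least $p+1$ columns from $\boldsymbol\Xi_g'\mathbf U_g(\boldsymbol\beta)$. It therefore has mean zero. It is a polynomial in $\mathbf v$ and an average over independent groups, so $J(\check{\boldsymbol\beta})\le J(\boldsymbol\beta)=O_p(G^{-1/2})$.

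Write $\check{\boldsymbol\beta}=\boldsymbol\beta+\delta\mathbf v$ with $\|\mathbf v\|=1$ and $\delta\geq0$. Note that $f_{\boldsymbol\beta,\mathbf v}(\delta+s)=f_{\check{\boldsymbol\beta},\mathbf v}(s)$. The polynomial $s\mapsto f_{\boldsymbol\beta,\mathbf v}(\delta s)$ has degree at most $2p+1$. Its derivatives of orders $0,\dots,p$ at both $0$ and $1$ are bounded by $CJ(\boldsymbol\beta)$. By Hermite interpolation, so is its coefficient on $s^{2p+1}$:

$$\delta^{2p+1}\,G^{-1}\sum_g\det[\boldsymbol\Xi_g(\mathbf v)'\boldsymbol\Xi_g(\mathbf v)]\le CJ(\boldsymbol\beta).$$

For each fixed unit vector $\mathbf v$, the determinant has mean $(2p+1)!\,\phi_{2p+1}[E_g(\mathbf X\mathbf v\mathbf v'\mathbf X')]\ge c$. The average is a polynomial in $\mathbf v$, so it is within $O_p(G^{-1/2})$ of its mean uniformly on the unit sphere. □

## 5. The Rate Cannot Be Improved

The lower bound comes from confusing a change in the slope with factors that each act in a single period. For $j\in\{0,1\}$, let $V_j$ be the set of $\mathbf a\in\mathbb R^T$ with at most $q$ coordinates different from $j$.

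**LEMMA 4:** If $T\ge2q+1$, there are finitely supported probability measures $\pi_0$ on $V_0$ and $\pi_1$ on $V_1$ with the same moments up to total degree $2q$.

For $q=1$, let $\pi_0$ put the value $T/2$ in one uniformly chosen coordinate, and let $\pi_1$ be its image under $\mathbf a\mapsto\mathbf 1-\mathbf a$. The general case uses duality.

**Proof:** Map each $\mathbf a$ to its vector of monomials of degree at most $2q$. We must show that the convex hulls of the images of $V_0$ and $V_1$ meet. Disjoint nonempty convex sets in a Euclidean space can be separated by a hyperplane that does not contain them both (Rockafellar, 1970, Theorem 11.3). So it suffices to prove the following claim.

*If a polynomial $f$ of degree at most $2q$ satisfies $f\ge0$ on $V_0$ and $f\le0$ on $V_1$, then $f=0$ on both sets.*

We use induction on $q$. The case $q=0$ is immediate. Let $q\ge1$, fix a coordinate $t$, and write $f=\sum_la_t^lf_l(\mathbf a_{-t})$. Let $V_0^-$ and $V_1^-$ be the corresponding sets for $q-1$ and $T-1$. If $\mathbf a_{-t}\in V_j^-$, then $\mathbf a\in V_j$ for every $a_t$.

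Suppose some $f_l$ with $l\ge2$ does not vanish on $V_0^-\cup V_1^-$, and take the largest such $l$. Letting $a_t\to\infty$ shows that $f_l\ge0$ on $V_0^-$ and $f_l\le0$ on $V_1^-$. Since $f_l$ has degree at most $2q-2$, this contradicts the induction hypothesis. So $f$ is affine in $a_t$ whenever $\mathbf a_{-t}\in V_j^-$. It does not change sign along that line, so it is constant there. Resetting the exceptional coordinates one at a time gives $f=f(\mathbf 0)\ge0$ on $V_0$ and $f=f(\mathbf 1)\le0$ on $V_1$.

Now apply the symmetrization of Minsky and Papert (1969). Let $h(w)$ be the average of $f$ over the zero-one vectors with $w$ ones. A monomial in $l$ distinct variables averages to $\binom wl/\binom Tl$, so $h$ is a polynomial of degree at most $2q$. It equals $f(\mathbf 0)$ at $w=0,\dots,q$ and $f(\mathbf 1)$ at $w=T-q,\dots,T$. Thus $h(w+1)-h(w)$ has $2q$ roots and degree at most $2q-1$. Hence $h$ is constant, and $f(\mathbf 0)=f(\mathbf 1)=0$. □

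**THEOREM 3:** Let $\mathbf W$ be absent, equal to $\mathbf X$, or equal to $(\mathbf X,\mathbf y)$. Suppose $c_0\le1/2$ and the $C_j$ are sufficiently large. There is a $c>0$ such that the following hold for every estimator $\hat{\mathbf b}$.

(i) For all $n$, $G$ and $q$,

$$\sup_{\mathcal P_q}P\left(\|\hat{\mathbf b}-\boldsymbol\beta\|\ge cn^{-1/2}G^{-1/(4q+2)}\right)\ge1/4 .$$

This remains true if $\mathbf e$ is known to be $\text{Normal}(\mathbf 0,\mathbf I_T)$ and independent of $(\mathbf X,\boldsymbol\gamma)$. When $\mathbf W=\mathbf X$ and $k=p$, it also remains true if $\boldsymbol\Psi_g$ is known to have full column rank and to span $\mathbf F_g$.

(ii) If $n\le2p$, then $\sup_{\mathcal P_p}P(\|\hat{\mathbf b}-\boldsymbol\beta\|\ge c)\ge1/2$ for all $G$.

**Proof:** (i) Let the entries of $\mathbf X$ be independent and uniform on $\{-1,1\}$, and let $\mathbf x$ be its first column. Let $\mathbf S$ be diagonal, with $p-q$ ones followed by zeros. Put $\varepsilon=\eta n^{-1/2}G^{-1/(4q+2)}$ for a small constant $\eta$. Under hypothesis $j\in\{0,1\}$, draw $\mathbf a_g$ from $\pi_j$ independently across groups and set

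$$\mathbf y_{gi}=[\mathbf S+\varepsilon\operatorname{diag}(\mathbf a_g)]\mathbf x_{gi}+\mathbf e_{gi},\qquad\mathbf e_{gi}\sim\text{Normal}(\mathbf 0,\mathbf I_T). \tag{5.1}$$

This is (2.1) with $\boldsymbol\beta=(j\varepsilon,0,\dots,0)'$ and factor term $[\mathbf S+\varepsilon\operatorname{diag}(\mathbf a_g-j\mathbf 1)]\mathbf x_{gi}$. The diagonal matrix in the factor term has at most $p$ nonzero entries. Their absolute values are the nonzero $\sigma_{gl}$, and for small $\eta$ at least $p-q$ of them exceed $3/4$. Also $\boldsymbol\Psi_g=\mathbf 0$, and $E_g(\mathbf X\mathbf v\mathbf v'\mathbf X')=\mathbf I_T$ for unit $\mathbf v$. So every draw of $(\mathbf a_1,\dots,\mathbf a_G)$ gives a member of $\mathcal P_q$.

Condition on the regressors of one group. Given $\mathbf a$, the stacked vectors $\mathbf y_{gi}-\mathbf S\mathbf x_{gi}$ are normal with identity variance and a mean that is linear in $\mathbf a$. Subtract the $\pi_0$-average of that mean, and call the centered mean $\boldsymbol\theta(\mathbf a)$. On both supports $\|\boldsymbol\theta(\mathbf a)\|\le\tau\equiv C\varepsilon\sqrt n\le1$.

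Let $\mathcal L_j$ be the likelihood ratio of the centered data under hypothesis $j$ to the standard normal law. Jensen's inequality gives $\mathcal L_0\ge e^{-1/2}$. With $\nu=\pi_1-\pi_0$, and expectations under the standard normal law,

$$E(\mathcal L_1-\mathcal L_0)^2=\iint\exp[\boldsymbol\theta(\mathbf a)'\boldsymbol\theta(\mathbf a^*)]\,d\nu(\mathbf a)\,d\nu(\mathbf a^*)\le4\sum_{l>2q}\frac{\tau^{2l}}{l!}\le C\tau^{4q+2}.$$

The Taylor terms of order $l\le2q$ vanish by Lemma 4. The $\chi^2$ divergence for one group is therefore at most $C\eta^{4q+2}/G$. For all $G$ groups it is at most $\exp(C\eta^{4q+2})-1$.

Choose $\eta$ so that the total variation distance between the hypotheses is at most $1/4$. Whenever that distance is at most $1/2$, any estimator misses $\boldsymbol\beta$ by at least $\varepsilon/2$ with probability at least $1/4$ under one of the hypotheses. It then does so for some draw of the $\mathbf a_g$.

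For the last claim of (i), choose in each group distinct periods $t_1,\dots,t_p$ that include the nonzero entries of the factor term. Give entry $(t_l,l)$ of $\mathbf X$ mean $\zeta>0$ instead of zero. Then $\boldsymbol\Psi_g$ has rank $p$ and spans the factors. The law of the data moves by at most $Np\zeta$ in total variation. For small $\zeta$, Assumptions 4 and 5 still hold and the distance between the hypotheses is at most $1/2$.

(ii) Use Lemma 4 with $q=p$ and the uniform regressors of part (i). Let $\mathbf y\in\{-1,1\}^T$ have conditional probability $2^{-T}[1+\eta\,\mathbf y'\operatorname{diag}(\mathbf a)\mathbf x]$, with $\eta$ small. Then $E(\mathbf y\mid\mathbf X)=\eta\operatorname{diag}(\mathbf a)\mathbf x$, so $\pi_j$ gives members of $\mathcal P_p$ with first slope $j\eta$. The likelihood of a group is a polynomial in $\mathbf a$ of degree at most $n\le2p$. The two hypotheses therefore give the data the same distribution. □

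## 6. Asymptotic Normality with Strong Proxies

Theorem 3 shows that the BSW restriction does not improve the worst-case rate if the proxies may be arbitrarily weak. We now suppose they are not. In return we can drop Assumptions 4 and 5, allow unequal group sizes, and add unrestricted group-by-period effects:

$$\mathbf y_{gi}=\boldsymbol\alpha_g+\mathbf X_{gi}\boldsymbol\beta+\mathbf F_g\boldsymbol\gamma_{gi}+\mathbf e_{gi}. \tag{6.1}$$

Let $\mathbf M_g$ be the projection onto the orthogonal complement of the columns of $\boldsymbol\Psi_g$, and fix $r\ge1$.

**Assumption 2′ (Exogeneity):** $E_g(\mathbf X'\mathbf M_g\mathbf e)=\mathbf 0$. □

**Assumption 3′ (Factor Restriction):** $\mathbf W$ includes the columns of $\mathbf X$, $\mathbf F_g=\boldsymbol\Psi_g\boldsymbol\Lambda_g$, and $\operatorname{rank}(\boldsymbol\Psi_g)\le r$. □

**Assumption 4′ (Rank Condition):** The smallest eigenvalue of

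$$\mathbf A\equiv N^{-1}\sum_gn_g\,\phi_r(\boldsymbol\Psi_g\boldsymbol\Psi_g')\,E_g(\mathbf X'\mathbf M_g\mathbf X)$$

is bounded away from zero. □

These are group-level versions of the BSW assumptions. They require only $T>r$, and the number of proxies may exceed both $r$ and $T$. Random slopes $\boldsymbol\beta+\mathbf b_{gi}$ can be absorbed in $\mathbf e_{gi}$ under the BSW condition $E_g(\mathbf X'\mathbf M_g\mathbf X\mathbf b_{gi})=\mathbf 0$.

The projection $\mathbf M_g$ is not a polynomial in $\boldsymbol\Psi_g$, but a scalar multiple of it is. For $T\times T$ matrices $\mathbf G_1,\dots,\mathbf G_r$, define $\mathbf Q(\mathbf G_1,\dots,\mathbf G_r)=\mathbf Q_r$ by the Faddeev–LeVerrier recursion

$$\mathbf Q_0=\mathbf I_T,\qquad\mathbf Q_j=j^{-1}\operatorname{tr}(\mathbf G_j\mathbf Q_{j-1})\mathbf I_T-\mathbf G_j\mathbf Q_{j-1}. \tag{6.2}$$

**LEMMA 5:** If $\operatorname{rank}(\boldsymbol\Psi)\le r$, then $\mathbf Q(\boldsymbol\Psi\boldsymbol\Psi',\dots,\boldsymbol\Psi\boldsymbol\Psi')=\phi_r(\boldsymbol\Psi\boldsymbol\Psi')\mathbf M_{\boldsymbol\Psi}$.

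**Proof:** Diagonalize $\boldsymbol\Psi\boldsymbol\Psi'$, with eigenvalues $\lambda_t$. By induction, $\mathbf Q_j$ is diagonal, and its $t$th entry is the $j$th elementary symmetric function of the eigenvalues other than $\lambda_t$. For $j=r$ this is zero if $\lambda_t>0$, and it is $\phi_r(\boldsymbol\Psi\boldsymbol\Psi')$ if $\lambda_t=0$. □

Let $\hat{\mathbf Q}_{gi}$ be the average of

$$\mathbf Q(\mathbf W_{gi_1}\mathbf W_{gi_2}',\dots,\mathbf W_{gi_{2r-1}}\mathbf W_{gi_{2r}}') \tag{6.3}$$

over ordered $2r$-tuples of distinct units in group $g$ other than $i$. The estimator is

$$\hat{\boldsymbol\beta}=\hat{\mathbf A}^{-1}N^{-1}\sum_{g,i}\mathbf X_{gi}'\hat{\mathbf Q}_{gi}\mathbf y_{gi},\qquad\hat{\mathbf A}=N^{-1}\sum_{g,i}\mathbf X_{gi}'\hat{\mathbf Q}_{gi}\mathbf X_{gi}. \tag{6.4}$$

To estimate its variance, let $\ell=2r+1$ and let $S$ range over sets of $\ell$ units from a common group $g$. Put $a_S=n_g/\binom{n_g}{\ell}$. Let $\mathbf h_S(\mathbf b)$ be the average of $\mathbf X_{gi}'\mathbf Q\,(\mathbf y_{gi}-\mathbf X_{gi}\mathbf b)$ over the orderings $(i,i_1,\dots,i_{2r})$ of $S$, with $\mathbf Q$ as in (6.3). Then

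$$\hat{\mathbf A}\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)=N^{-1/2}\sum_Sa_S\mathbf h_S(\boldsymbol\beta). \tag{6.5}$$

Let $\mathbf B$ be the variance of the right side, and define

$$\hat{\mathbf B}=N^{-1}\sum_{S\cap S'\ne\emptyset}a_Sa_{S'}\mathbf h_S(\hat{\boldsymbol\beta})\mathbf h_{S'}(\hat{\boldsymbol\beta})'.$$

**THEOREM 4:** Make Assumptions 1 and 2′–4′. Let $N\to\infty$ with any number of groups and any sizes $n_g\ge2r+1$.

(i) $\hat{\boldsymbol\beta}-\boldsymbol\beta=O_p(N^{-1/2})$.

(ii) If the eigenvalues of $\mathbf B$ are bounded away from zero, then $\hat{\mathbf B}^{-1/2}\hat{\mathbf A}\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}\text{Normal}(\mathbf 0,\mathbf I_k)$.

(iii) If $G=1$, $P_1$ is fixed and $m=r$, then $\hat{\boldsymbol\beta}$ differs by $o_p(N^{-1/2})$ from the CCEP estimator that projects out $\bar{\mathbf W}$.

**Proof:** (i) The map $\mathbf Q$ is linear in each argument. By independence and Lemma 5,

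$$E\mathbf h_S(\boldsymbol\beta)=\phi_r(\boldsymbol\Psi_g\boldsymbol\Psi_g')\,E_g[\mathbf X'\mathbf M_g(\boldsymbol\alpha_g+\mathbf F_g\boldsymbol\gamma+\mathbf e)]=\mathbf 0.$$

The term in $\boldsymbol\alpha_g$ drops out because $\mathbf M_gE_g(\mathbf X)=\mathbf 0$, as in BSW. Likewise $E\hat{\mathbf A}=\mathbf A$. For distinct units $i,j$ in group $g$,

$$\sum_{S\ni i}a_S=\ell,\qquad\sum_{S\ni i,j}a_S=\frac{\ell(\ell-1)}{n_g-1}. \tag{6.6}$$

So the overlapping pairs $(S,S')$ have total weight $\sum a_Sa_{S'}\le\ell^2N$. Disjoint sets give independent terms. Hence $\mathbf B$ is bounded and $\hat{\mathbf A}-\mathbf A=O_p(N^{-1/2})$, and (6.5) gives (i).

(ii) Fix a unit vector $\mathbf c$ and put $\psi_S=\mathbf c'\mathbf B^{-1/2}\mathbf h_S(\boldsymbol\beta)$. Number all units from $1$ to $N$, and let $E_{(i)}$ denote expectation given the first $i$. Then $\sum_Sa_S\psi_S=\sum_iD_i$, where

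$$D_i=\sum_{S\ni i}a_S[E_{(i)}\psi_S-E_{(i-1)}\psi_S].$$

These are martingale differences with $\sum_iED_i^2=N$. By (6.6), $ED_i^4\le C$.

Replace unit $j$ by an independent copy. By (6.6), this changes $D_i$ by at most $C/(n_g-1)$ in $L^4$ for each other unit $i$ in its group. It leaves the other groups unchanged. So it changes $\sum_iD_i^2$ by at most $C$ in $L^2$. The Efron–Stein inequality bounds a variance by half the sum of such mean squared changes, so $N^{-1}\sum_iD_i^2\xrightarrow{p}1$. Also $E\max_iD_i^2/N\le CN^{-1/2}\to0$. These two conditions imply $N^{-1/2}\sum_iD_i\xrightarrow{d}\text{Normal}(0,1)$ (McLeish, 1974, Theorem 2.3).

It remains to show that $\hat{\mathbf B}-\mathbf B\xrightarrow{p}\mathbf 0$. Evaluated at $\boldsymbol\beta$, $\hat{\mathbf B}$ has mean $\mathbf B$. The overlapping pairs that involve a given unit have total weight at most $2\ell^3$. By Efron–Stein, each entry then has variance $O(1/N)$. Because $\mathbf h_S$ is affine in $\mathbf b$, using $\hat{\boldsymbol\beta}$ changes the matrix by $O_p(N^{-1/2})$.

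(iii) Average the summand that defines $\mathbf h_S(\mathbf b)$ over all $\ell$-tuples, now allowing repeated units. By Lemma 5 the result is

$$\det(\bar{\mathbf W}'\bar{\mathbf W})\,N^{-1}\sum_i\mathbf X_i'\mathbf M_{\bar{\mathbf W}}(\mathbf y_i-\mathbf X_i\mathbf b),$$

whose root is the CCEP estimator. Tuples with a repeat are a fraction $O(1/N)$ of the total. So the coefficients of the two linear estimating equations differ by $O_p(1/N)$, and $\mathbf A$ is nonsingular. □

## 7. The Smallest Usable Group

Theorem 4 uses $2r$ units to estimate the projection and one more in the regression. None of them can be spared, even with strong proxies and strictly exogenous regressors.

**THEOREM 5:** Let $k\ge r\ge1$, $T>r$ and $\mathbf W=\mathbf X$. There are two finite sets of distributions, with slopes $\mathbf 0$ and $(1,0,\dots,0)'$, whose members all have finite support and satisfy

$$\boldsymbol\alpha_g=\mathbf 0,\quad E_g(\mathbf e\mid\mathbf X,\boldsymbol\gamma)=\mathbf 0,\quad\mathbf F_g=\boldsymbol\Psi_g,\quad\operatorname{rank}(\boldsymbol\Psi_g)=r,\quad E_g(\mathbf X'\mathbf M_g\mathbf X)\text{ nonsingular}.$$

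If the $P_g$ are drawn independently from either set, with suitable probabilities, the data have the same distribution whenever all $n_g\le2r$. Hence no estimator is uniformly consistent.

**Proof:** Take $T=r+1$; further periods can be filled with zeros. Identify a vector in $\mathbb R^{r+1}$ with the polynomial in $u$, of degree at most $r$, that has these coefficients. For real $t$, let $\mathcal V_t$ be the $r$-dimensional space of such polynomials that vanish at $u=t$. We construct distributions $P^t$, $t\in[0,1]$, whose probabilities are affine in $t$ and whose regressor means span $\mathcal V_t$.

Let $t_j=j/(2r+1)$ for $j=0,\dots,2r+1$. Define

$$f_0(u)=\prod_{j\text{ even}}(u-t_j),\qquad f_1(u)=\prod_{j\text{ odd}}(u-t_j),\qquad K_l(u)=\frac{f_1(l)f_0(u)-f_0(l)f_1(u)}{l-u}$$

for $l=2,3,4$. Each $K_l$ is a polynomial of degree at most $r$. Choose $(b_2,b_3,b_4)\ne\mathbf 0$ with $\sum_lb_lf_0(l)=\sum_lb_lf_1(l)=0$. Then $\sum_lb_l(l-u)K_l(u)=0$. With $R_1=\sum_lb_lK_l$, this gives

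$$\sum_lb_l(l-t)K_l(u)=(u-t)R_1(u). \tag{7.1}$$

In particular, $R_1$ has degree at most $r-1$.

We check that $R_1\ne0$. Otherwise, evaluating $R_1$ at the roots of $f_0$ shows that $\sum_lb_lf_0(l)\prod_{l'\ne l}(l'-u)$ has $r+1\ge2$ roots. Its coefficient on $u^2$ is zero, so it vanishes identically. Setting $u=l$ then gives $b_l=0$ for each $l$, a contradiction. Extend $R_1$ to a basis $R_1,\dots,R_r$ of the polynomials of degree at most $r-1$.

Under $P^t$ a unit has one of the following types, where $\eta$ is small and unlisted columns of $\mathbf X$ are zero.

- For $l=2,3,4$: column 1 is $b_lK_l$, with probability $\eta(l-t)$.
- For $j=2,\dots,r$: column $j$ is $(u-2)R_j$ with probability $\eta$, or $R_j$ with probability $\eta(2-t)$.
- For $j=2,\dots,k$: column $j$ is the constant polynomial $1$ or $-1$, each with probability $\eta$.
- With the remaining probability, $\mathbf X=\mathbf 0$.

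By (7.1), column $j\le r$ has mean $\eta(u-t)R_j$. The other columns have mean zero. So the columns of $E(\mathbf X)$ span $\mathcal V_t$.

At most one column of $\mathbf X$ is nonzero, so $E(\mathbf X'\mathbf M\mathbf X)$ is diagonal. At a node $t=t_j$, exactly one of $f_0(t)$ and $f_1(t)$ is zero, so $K_l\notin\mathcal V_t$. Also $1\notin\mathcal V_t$. Hence every diagonal entry is positive at the nodes.

To define the outcome, write $f_0(u)=u\,f_*(u)$, where $f_*$ has degree $r$ and coefficient vector $\mathbf f_*$. Let $\mathbf y$ take values in $\{-L,L\}^{r+1}$. For the first three types, the joint probability of type $l$ and $\mathbf y$ is

$$2^{-r-1}\eta\left[(l-t)+t\,b_lf_1(l)\,\mathbf y'\mathbf f_*/L^2\right].$$

This is affine in $t$, and positive for large $L$. For all other types, let $\mathbf y$ be uniform.

For type $l$, the polynomial $E(\mathbf y\mid\text{type})$ takes the value $b_lf_1(l)f_0(t)/(l-t)$ at $u=t$. At an even node this is zero. At an odd node it equals $b_lK_l(t)$. For the other types, both $E(\mathbf y\mid\text{type})$ and the first column of $\mathbf X$ are zero. Thus $E(\mathbf y-\mathbf X\boldsymbol\beta\mid\text{type})\in\mathcal V_t$, with $\boldsymbol\beta=\mathbf 0$ at even nodes and $\boldsymbol\beta=(1,0,\dots,0)'$ at odd nodes. Take this conditional mean as the factor term and the remainder as $\mathbf e$.

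Finally, within each parity class give node $t_j$ the probability $2^{-2r}\binom{2r+1}{j}$. The likelihood of a group is a polynomial in $t$ of degree at most $2r$. Its $(2r+1)$th finite difference is zero, so the even and odd mixtures coincide. □

## 8. Practical Considerations

When the BSW restriction is credible, (6.4) is the natural estimator. With $r=1$ it needs three units per group and two periods. Known factors, such as unit-specific intercepts and trends, can first be projected out of $\mathbf y$, $\mathbf X$ and $\mathbf W$. They use up periods but no units. A large group can be split into smaller ones to save computation, since Theorem 4 applies to the finer partition.

The rank $r$ can be estimated if all $n_g\ge2r+2$. For $j=0,1,\dots$, estimate $N^{-1}\sum_gn_g\phi_{j+1}(\boldsymbol\Psi_g\boldsymbol\Psi_g')$ using (3.2) on all units, with $\mathbf W$ in place of $\mathbf Z$ and $d=j+1$. Stop at the first $j$ for which the estimate is below $N^{-1/4}$. The estimation error is $O_p(N^{-1/2})$, by the counting argument in (6.6). The target is zero at $j=r$. For $j<r$ it is bounded away from zero, by Assumption 4′ and $\phi_r\le C\phi_{j+1}$. So the rule selects $r$ with probability approaching one.

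When the proxies may be weak or may miss some factors, (3.4) remains valid under Assumptions 1–4. This includes the case left open by BSW, in which the mean of $\mathbf y$ is a redundant proxy. The proof of Theorem 1 uses Assumptions 2–4 only through $\operatorname{rank}\mathbf H_g(\boldsymbol\beta)\le p$ and $s_{2p+1}[\mathbf C_g(\mathbf v)]\ge c\|\mathbf v\|$. It therefore also covers endogenous regressors and lagged outcomes, if $\mathbf z$ is an instrument vector with bounded moments for which these two conditions hold.

Equation (1.1) has an implication for survey design. With $q=0$, the rate depends only on the total number of units. With $q\ge1$, a few large groups are more informative than many small ones.

## 9. Concluding Remarks

We have found the optimal rate for a common slope in short panels with group-specific factors, and the smallest group sizes that allow uniformly consistent estimation. In a single large cross section with enough periods, the assumption that cross-sectional means span the factors does not change the attainable rate. With many small groups, that assumption together with strong proxies improves the worst-case rate from $G^{-1/(4p+2)}$ to $G^{-1/2}$.

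The group-size thresholds are worst-case statements, and particular distributions may be identified with fewer units. For $n=2p+1$ we have determined the rate over $\mathcal P_q$ only when $q=p$. We have not constructed confidence sets that adapt to $q$. Finally, the unbiased moment conditions rely on units being independent given their group, so dependence within a group beyond the factors would require other methods.
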